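# Real-time Estimation of Stable Autoregressive Processes on Random Access Channels: When Collision Feedback Helps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the real-time estimation of $M$ independent Gaussian first-order autoregressive processes with a common coefficient $\gamma\in(0,1)$ over a collision channel with collision/no-collision feedback. We optimize over all decentralized policies and all receivers. For fixed $\gamma$ and $M\to\infty$, the largest possible reduction of the sum of mean square errors is of order $\ln M$, and its leading constant is given by a Poisson contention game with perishable packets. There is a critical correlation $\gamma^*$, between $0.778$ and $0.895$. A fixed threshold that ignores the feedback attains the optimal reduction to first order if and only if $\gamma\le\gamma^*$. For $\gamma<e^{-1/4}\approx0.7788$, its sum of errors is within an additive constant of the optimum, however large $M$ is. With unacknowledged packet erasures, the same statements hold with $3/4$ in place of $e^{-1/4}$. Finally, for random walks on such an erasure channel, we give a policy whose receiver decodes collisions. It improves on the error reported for error-based thinning by an unbounded factor as the erasure probability tends to one.

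## I. Introduction

### A. Motivation

Sensors that share a random access channel can base their decisions on what they measure and on the channel feedback. Chen, Liao and Saeedi Bidokhti [1] use both in their error-based thinning (EbT) policy, which combines an error threshold with stabilized slotted ALOHA. For $M$ random walks with innovation variance $\sigma^2$, their approximate analysis gives a normalized average estimation error (NAEE) of $e\sigma^2/6$. This is a third of the error of their age-based policy. They also find that threshold policies which disregard the collision feedback perform much worse.

The work [1] is motivated by autoregressive processes, but it analyzes the random walk $\gamma=1$. It has no lower bound for non-oblivious policies, that is, policies that observe the sources. We ask how far its approach can be improved when the sources are stable.

A converse faces two difficulties. First, the nodes in a collision probably still have large errors in the next slot, so a policy can use the feedback to separate them. Second, the receiver can learn about the sources from collisions and silence. We account for both effects.

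### B. Related Work

Three lines of work bear on the problem.

**Sampling:** Threshold rules are optimal for a single autoregressive source with a transmission cost [2], and for a Wiener source with random delay [3]. These results involve no contention.

**Distributed decision making:** One-shot estimation over a collision channel is studied in [4], and [5] optimizes a common threshold for i.i.d. observations. These models have no temporal correlation for feedback to exploit. A threshold crossed with probability $1/M$, and the resulting loss of $1/e$ against a scheduler, appear in the channel-aware ALOHA of Qin and Berry [6]. Our feedback-free policy is this known rule; the contribution is the converse. Learned policies for sources with memory are studied in [7]. We are not aware of an earlier matching converse for many stable sources with collision feedback.

**Collision resolution:** Splitting algorithms exceed the throughput $1/e$ [8], also with binary feedback [9]. Molle [10] bounded the Poisson capacity by $0.6731$, using a genie that identifies colliding packets. Sharper bounds followed [11], [12], but they do not meet the known throughputs. Hard deadlines are considered in [13]. We borrow the genie method. Our genie reveals the size of a collision at once and its members one slot later, which gives a tight bound when packets lose value quickly enough.

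### C. Contributions

Let $\Delta(M)$ be the largest reduction of the sum of mean square errors, relative to no communication. Let $\epsilon$ be the erasure probability. The first three results are for fixed $\gamma\in(0,1)$ and $M\to\infty$.

1. We prove that
$$\Delta(M)=\big(C_\epsilon(\gamma^2)+o(1)\big)\frac{2\sigma^2\gamma^2}{(1-\gamma^2)^2}\ln M,$$
where $C_\epsilon$ is the value of a contention game that involves no estimation (Theorem 1).
2. For $\epsilon=0$, the constant equals $1/e$ up to a critical value $\gamma^*\in[e^{-1/4},2/\sqrt5)$ and is larger beyond it. For $\gamma<e^{-1/4}$, a fixed threshold is optimal within $O(1)$ (Theorem 2).
3. With unacknowledged erasures, the critical value lies in $[3/4,2/\sqrt5)$, and the $O(1)$ bound holds for $\gamma<3/4$ (Theorem 3).
4. For stable sources, a constant-factor gain over oblivious policies, such as the factor $3$ in [1], requires $1-\gamma=O(1/M)$ (Proposition 1).
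5. For $\gamma=1$, a receiver that reads the collision bit attains an NAEE of at most $(\frac{15}8+\frac1{2M})\sigma^2$ for every $\epsilon$ (Proposition 3). The value reported in [1] is $e\sigma^2/(6(1-\epsilon))$.

For fixed $\gamma<1$ the total error is of order $M$, so $\Delta(M)$ is a vanishing fraction of it. It is, however, all that a policy can change. We do not locate $\gamma^*$ exactly, and we do not address the optimality of $e/6$ at $\gamma=1$, $\epsilon=0$.

Section II gives the model and Section III treats general receivers. Section IV contains the main results, Section V treats erasures, and Section VI concludes.

### D. Notation

We write $x^+=\max(x,0)$, $\|\cdot\|$ for the Euclidean norm, and $|A|$ for the Lebesgue measure of $A\subset\mathbb R$. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $M\to\infty$ with $\gamma,\sigma,\epsilon$ fixed. They are uniform over policies and time slots.

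## II. System Model

Node $i\in\{1,\dots,M\}$ observes the stationary process
$$X_i(k)=\gamma X_i(k-1)+W_i(k),\qquad k\in\mathbb Z,$$
where $0<\gamma<1$ and the innovations $W_i(k)\sim\mathcal N(0,\sigma^2)$ are independent. Put
$$v=\frac{\sigma^2}{1-\gamma^2},\qquad \kappa=\frac{\gamma^2}{1-\gamma^2},$$
and let $X\sim\mathcal N(0,v)$ denote a generic sample.

Communication starts in slot $1$, on the channel of [1]. After slot $k$, everyone learns the bit $c(k)$, which equals $1$ if two or more nodes transmitted. Colliding packets are lost. A lone packet is delivered unless the slot is erased. Slots are erased independently with probability $\epsilon\in[0,1)$. Erasures do not affect $c(k)$ and are not reported to the nodes. We write $d_i(k)=1$ if node $i$ delivers in slot $k$, and $d_i(k)=0$ otherwise.

A *policy* $\pi$ consists of transmission rules and a receiver.

- The decision of node $i$ in slot $k$ is any function of its own process up to time $k$, the past feedback, a private random seed and a common seed. Different nodes may use different rules.
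- A packet carries its sender's index and current sample. It may also carry anything else that the sender knows.
- The estimate $\hat X_i(k)$ is any function of the common seed and of the collision bits and deliveries before slot $k$.

The NAEE and the *error reduction* are
$$L^\pi(M)=\limsup_{K\to\infty}\frac1{M^2K}\sum_{k=1}^K\sum_{i=1}^M\mathbb E\big(X_i(k)-\hat X_i(k)\big)^2,\qquad \Delta^\pi(M)=Mv-M^2L^\pi(M).$$
Without communication, the best NAEE is $v/M$. We set $L(M)=\inf_\pi L^\pi(M)$ and $\Delta(M)=\sup_\pi\Delta^\pi(M)$.

## III. General Receivers and Oblivious Policies

Let $t_i(k)$ be the last slot before $k$ in which node $i$ delivered. The *Kalman-like estimate* is $\tilde X_i(k)=\gamma^{k-t_i(k)}X_i(t_i(k))$. If there was no delivery, we set $t_i(k)=-\infty$ and $\tilde X_i(k)=0$. Whatever receiver is used, define the error process
$$\psi_i(k)=X_i(k)-\tilde X_i(k)=\sum_{t_i(k)<j\le k}\gamma^{k-j}W_i(j).\tag{1}$$
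The *reward* of a slot and its long-run average are
$$R(k)=\sum_i d_i(k)\psi_i(k)^2,\qquad \bar R^\pi=\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb ER(k).$$

**Lemma 1.** *With the Kalman-like receiver, $\Delta^\pi(M)=\kappa\bar R^\pi$. With any receiver and for every $M$,*
$$\Delta^\pi(M)\le\kappa\bar R^\pi+\frac{112\,\sigma^2}{(1-\gamma)^2}.$$

*Proof.* See Appendix A. ∎

Thus everything that a receiver can infer from collisions and silence is worth a bounded amount, summed over all $M$ sources.

Under an oblivious policy, the deliveries are independent of the sources. Then $\mathbb ER(k)\le v$, and so $\Delta^\pi(M)=O(1)$. The next bound applies to all policies.

**Proposition 1.** *For every $M$ and $\gamma\in(0,1)$, with $a=M(1-\gamma^2)$,*
$$L(M)\ge\frac vM\Big(1-\frac{4\ln(1+a)+448}{a}\Big).$$

*Proof.* Let $f(x)=e^{x^2/4v}$, $u=1-\gamma^2$ and $r=u/(2-u)\le u$. A Gaussian integral and the weighted AM–GM inequality give
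$$\mathbb Ef(\gamma x+W)=(1+r)^{1/2}f(x)^{1-r}\le r\sqrt e+(1-r)f(x)\le f(x)+u.$$
Hence the mean of $\sum_if(\psi_i(k))$ increases in slot $k$ by at most $a+1-\mathbb Ee^{R(k)/4v}$. This mean is nonnegative and initially finite. Averaging over $k$ and applying Jensen's inequality gives $\bar R^\pi\le4v\ln(1+a)$. Now use Lemma 1, with $\kappa\le1/u$ and $\sigma^2/(1-\gamma)^2\le4v/u$. ∎

**Remark 1.** If $\gamma$ varies with $M$ and $M(1-\gamma)\to\infty$, the ratio of the best oblivious NAEE to $L(M)$ tends to $1$.

## IV. Non-oblivious Policies

### A. Preliminaries

Define $\beta$ by $\Pr(|X|>\beta)=1/M$, so that
$$\beta^2=v\,(2\ln M-\ln\ln M)+O(1).$$
Let $\Psi(k)=\max_i|\psi_i(k)|$. By (1), $\psi_i(k)$ is a partial sum of the series $X_i(k)=\sum_{\ell\ge0}\gamma^\ell W_i(k-\ell)$. For a convergent series of independent symmetric terms, Lévy's inequality [14] states that $\Pr(\sup_n|S_n|>x)\le2\Pr(|S_\infty|>x)$. Therefore, under every policy,
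$$\Pr(\Psi(k)>x)\le2M\Pr(|X|>x),\qquad \mathbb E\big(\Psi(k)^2-\beta^2\big)^+\le4v.\tag{2}$$
The second bound follows from the first and from the Mills ratio estimate $\mathbb E[X^2-\beta^2\mid|X|>\beta]\le2v$.

A node rarely has two extreme samples. If $b=(1+o(1))\beta$ and $Y,Y'$ are samples of one source at distinct times, then
$$\mathbb E\big[(1+|YY'|)\,\mathbf 1\{|Y|\ge b,\ |Y'|\ge b\}\big]\le M^{-2/(1+\gamma)+o(1)}.\tag{3}$$
Indeed, on this event one of $Y\pm Y'$ has modulus at least $2b$ and square at least $4|YY'|$. Both variables are centered Gaussians with variance at most $2v(1+\gamma)$. Note that $2/(1+\gamma)>1$.

### B. Thinning without Feedback

In the *fixed-threshold* (FT) policy, node $i$ transmits in slot $k$ exactly when $|X_i(k)|>\beta$. The receiver is Kalman-like.

**Proposition 2.** $\Delta^{FT}(M)=(1-\epsilon)\kappa\beta^2/e+O(1)$.

*Proof.* A slot has a delivery with probability $s=(1-\epsilon)(1-1/M)^{M-1}=(1-\epsilon)/e+O(1/M)$. By (2), $\mathbb ER(k)\le s\beta^2+4v$.

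For the other direction, use $\psi_i^2\ge X_i^2-2|X_i\tilde X_i|$ and
$$|\tilde X_i(k)|\le\sum_{j\ge1}\gamma^j|X_i(k-j)|\,\mathbf 1\{|X_i(k-j)|>\beta\}.$$
Then (3) gives $\mathbb ER(k)\ge s\beta^2-o(1)$. Lemma 1 completes the proof. ∎

### C. A Contention Game with Perishable Packets

An extreme squared error shrinks by a factor of about $\gamma^2$ per slot. The following game retains only this feature of the sources.

**Definition 1 (Contention game).** A unit-rate Poisson process of *points* on $[0,\infty)$ is hidden from a controller. In slot $t$, the controller chooses a Borel set $A_t$ of finite measure and $0$, $1$ or $2$ *helpers*. The choice may depend on the past collision bits and on independent randomness. The helpers and all points in $A_t$ then transmit on the channel of Section II. Points remain in place after delivery.

The *age* of a point is the number of slots since it first transmitted. Given $\theta\in[0,1]$, the first delivery of a point earns $\theta^{\text{age}}$. All other deliveries earn nothing.

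Let $V_T$ be the supremum of the expected earnings in $T$ slots. Two strategies can be run one after the other on disjoint sets of infinite measure, so $V_T$ is superadditive. Hence
$$C_\epsilon(\theta):=\lim_{T\to\infty}\frac{V_T}T=\sup_T\frac{V_T}T.\tag{4}$$
This is a supremum of polynomials in $\theta$ with nonnegative coefficients. It is therefore nondecreasing, convex and lower semicontinuous, and so it is continuous on $[0,1]$. Using a new unit interval in every slot shows that $C_\epsilon(\theta)\ge(1-\epsilon)/e$.

To compare policies with strategies, we need slightly larger earnings. For $\eta\in(0,1)$, let $r_t^\eta=0$ if slot $t$ of the game has no delivery. Otherwise let
$$r^\eta_t=\min\{1,(\gamma^j+2\eta)^2\},\qquad j=\begin{cases}\text{the age}&\text{for the first delivery of a point,}\\ \infty&\text{for a repeated delivery of a point,}\\ t&\text{for a helper.}\end{cases}$$

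**Lemma 2.** *Fix $\eta\in(0,1)$. Put $\delta=\eta^2(1-\gamma)/(1+\gamma)$ and $T=\lfloor\frac\delta4\log_2M\rfloor$. For all large $M$, every policy, and every window of $T$ consecutive slots, there is a game strategy with*
$$\sum_{k\in\mathrm{window}}\mathbb ER(k)\le\beta^2\,\mathbb E\sum_{t=1}^Tr^\eta_t+5vT.$$
*If the nodes ignore the feedback, so does the strategy.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *Fix $\gamma\in(0,1)$ and $\epsilon\in[0,1)$. As $M\to\infty$,*
$$\Delta(M)=\big(C_\epsilon(\gamma^2)+o(1)\big)\,\kappa\beta^2.$$
*For the class of policies whose nodes ignore the feedback, the same holds with $(1-\epsilon)/e$ in place of $C_\epsilon(\gamma^2)$.*

*Proof.* The quantity $r_t^\eta$ exceeds the earning of Definition 1 with $\theta=\gamma^2$ by at most $8\eta+\gamma^{2t}$. By Lemma 2 and (4),
$$\bar R^\pi\le\beta^2\big(C_\epsilon(\gamma^2)+8\eta+\kappa/T\big)+5v.$$
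Apply Lemma 1, let $M\to\infty$, and then let $\eta\to0$. This proves the upper bound. The matching policy is constructed in Appendix C.

If the strategy ignores the feedback, $A_t$ is independent of the points. It then contains exactly one point with probability at most $1/e$, so each slot earns at most $(1-\epsilon)/e$ on average. Proposition 2 attains this constant. ∎

### D. The Critical Correlation

In this subsection the channel is reliable. We solve the game for $\theta\le e^{-1/2}$, in a form that tolerates extra earnings.

**Lemma 3.** *Let $\epsilon=0$. Suppose that a delivery earns $1$ for a point of age $0$, earns $e^{-1/2}$ if it is the first delivery of a point of age $1$, and earns $1/e$ in every other case, helpers included. Then the expected earnings in $T$ slots are at most $T/e$.*

*Proof.* See Appendix D. ∎

**Theorem 2.** *Let $\epsilon=0$. There is a number $\gamma^*\in[e^{-1/4},2/\sqrt5)$ such that the following hold for each fixed $\gamma\in(0,1)$ as $M\to\infty$.*

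1. *$\Delta(M)/\Delta^{FT}(M)\to1$ if and only if $\gamma\le\gamma^*$.*
2. *If $\gamma<e^{-1/4}$, then $\Delta(M)=\Delta^{FT}(M)+O(1)$. Equivalently,*
$$M^2L(M)=Mv-\frac{\kappa v}{e}\,(2\ln M-\ln\ln M)+O(1).$$
3. *In all cases, $\lim\Delta(M)/\Delta^{FT}(M)=eC_0(\gamma^2)<1.84$.*

*Proof.* (1) By Theorem 1 and Proposition 2, the ratio tends to $eC_0(\gamma^2)$. Since $C_0$ is continuous and nondecreasing, the set of $\gamma\in[0,1]$ with $C_0(\gamma^2)=1/e$ is an interval $[0,\gamma^*]$. For $\theta\le e^{-1/2}$, the earnings of Definition 1 are at most those of Lemma 3. Hence $\gamma^*\ge e^{-1/4}$.

For the upper bound on $\gamma^*$, repeat the following cycle. Let a new unit interval transmit. If there is a collision, spend one more slot on its left part of length $q=0.43$. A cycle has mean length $2-2/e$. It has a lone transmission of age $1$ with probability $qe^{-q}(1-e^{q-1})$. By the renewal reward theorem, for every $\epsilon$,
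$$C_\epsilon(\theta)\ge\frac{1-\epsilon}e\cdot\frac{1+\theta q(e^{1-q}-1)}{2-2/e}.\tag{5}$$
Here $q(e^{1-q}-1)>0.33035$ and $1-2/e<0.26425$, so the last fraction exceeds $1$ at $\theta=4/5$. Thus $\gamma^*<2/\sqrt5$.

(2) Fix $\eta>0$ with $(\gamma+2\eta)^2\le e^{-1/2}$ and $(\gamma^2+2\eta)^2\le1/e$. Then $r_t^\eta$ is at most the earning of Lemma 3, except possibly for a helper in slot $1$. Lemma 2 gives
$$\bar R^\pi\le\beta^2/e+\beta^2/T+5v=\beta^2/e+O(1),$$
because $T$ is of order $\ln M$. Now apply Lemma 1 and Proposition 2.

(3) Molle's argument [10], adapted to our game in Appendix E, gives $C_0(1)\le0.674$. ∎

**Remark 2.** As $\gamma\uparrow1$, the constant $C_0(\gamma^2)$ increases to $C_0(1)$. This is the saturated throughput of the Poisson collision channel with binary feedback and helpers. Evaluating the constant for all $\gamma$ would therefore solve a version of the classical capacity problem.

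## V. Unreliable Random Access Channels

### A. Stable Processes

With erasures, a lone transmitter may be worth hearing again. The other nodes, however, cannot tell a lone transmission from an idle slot. The next lemma uses this ambiguity.

**Lemma 4.** *Suppose that every lone transmission in the game, delivered or not, earns $1$ for a point of age $0$, $9/16$ for a point of age $1$, and $1/e$ otherwise. Then the expected earnings in $T$ slots are at most $T/e$.*

*Proof.* See Appendix D. ∎

**Theorem 3.** *For every $\epsilon\in(0,1)$ there is $\gamma^*_\epsilon\in[3/4,2/\sqrt5)$ with the following property. For fixed $\gamma\in(0,1)$, $\Delta(M)/\Delta^{FT}(M)\to1$ if and only if $\gamma\le\gamma^*_\epsilon$. Moreover, if $\gamma<3/4$, then $\Delta(M)=\Delta^{FT}(M)+O(1)$.*

*Proof.* Erasures are independent of the transmissions. If only deliveries are paid, the bound of Lemma 4 therefore becomes $(1-\epsilon)T/e$. Hence $C_\epsilon(\theta)=(1-\epsilon)/e$ for $\theta\le9/16$. The first claim now follows from (5) and Theorem 1, as in Theorem 2.

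For the second claim, fix $\eta>0$ with $(\gamma+2\eta)^2\le9/16$ and $(\gamma^2+2\eta)^2\le1/e$. Lemmas 2 and 4 give $\bar R^\pi\le(1-\epsilon)\beta^2/e+\beta^2/T+5v$. Apply Lemma 1 and Proposition 2. ∎

### B. Random Walks

The constant in Lemma 1 diverges as $\gamma\uparrow1$, and at $\gamma=1$ the choice of receiver matters greatly. Theorem 2 of [1] gives an approximate NAEE of $e\sigma^2/(6(1-\epsilon))$ for EbT. In that model, collisions are detected before erasures occur. The collision bit is thus a noiseless link, and it can carry the sign of the error. Both ingredients, sign-of-innovation coding [15] and signaling by deliberate collisions [16], are known.

**Proposition 3.** *Let $\gamma=1$, $X_i(0)=0$ and $M\ge2$. For every $\epsilon$ there is a policy, whose receiver uses only the collision bits, with $L^\pi(M)\le\big(\frac{15}8+\frac1{2M}\big)\sigma^2$.*

*Proof.* Start with $\hat X_i=0$. In slots $k\equiv i\pmod M$, node $i+1$ (mod $M$) always transmits, and node $i$ transmits exactly when $X_i(k)>\hat X_i(k)$. The receiver adds $\sigma\sqrt M$ to $\hat X_i$ if $c(k)=1$, and subtracts it otherwise.

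Let $Y_n$ be the error of node $i$ in its $n$th slot, divided by $\sigma\sqrt M$. Then $Y_{n+1}=Y_n-\operatorname{sgn}Y_n+\xi_n$, with independent $\xi_n\sim\mathcal N(0,1)$. Given $|Y_n|=y$, the mean increment of $Y_n^4+\frac92Y_n^2$ is
$$-4y^3+12y^2-25y+19=19-8y^2-y(2y-5)^2.$$
So the long-run average of $\mathbb EY_n^2$ is at most $19/8$. For $0\le j<M$, the mean square error $j$ slots before the $(n+1)$th slot of node $i$ is $\sigma^2(M\,\mathbb EY_{n+1}^2-j)$. Averaging over $j$ and $n$ gives the claim. ∎

For large $M$, this is below the EbT value when $\epsilon\ge0.76$. The improvement factor is unbounded as $\epsilon\to1$.

## VI. Conclusion and Future Work

For many stable Gaussian sources, the optimal error reduction over a collision channel is governed by a contention problem with perishable packets. Up to a critical correlation, collision feedback does not improve its leading term, and a fixed threshold is optimal to that order. Above it, feedback helps, by a factor below $1.84$ on reliable channels.

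The exact value of $\gamma^*$ remains open. Our genie discloses the members of a collision after one slot, and raising the lower bound substantially appears to require hiding them for longer. It would also be useful to find the analogue of Theorem 1 when $\gamma\to1$ and $M(1-\gamma)\to\infty$ together.

## Appendix A: Proof of Lemma 1

We have $\psi_i(k+1)=\gamma(1-d_i(k))\psi_i(k)+W_i(k+1)$. Hence
$$\mathbb E\|\psi(k+1)\|^2=\gamma^2\mathbb E\|\psi(k)\|^2-\gamma^2\mathbb ER(k)+M\sigma^2.$$
These second moments lie in $[0,Mv]$, and averaging over $k$ proves the first claim.

Let $\mathcal F$ be the receiver's information before slot $k$. It determines $\tilde X(k)$. So the best receiver improves on the Kalman-like one by $\mathbb E\|\mathbb E[\psi(k)\mid\mathcal F]\|^2$, which we now bound.

**Dyadic blocks.** The term $W_i(k)$ of (1) has conditional mean zero. For $n=1,2,4,\dots$, let $\psi_i^n$ be the part of (1) with $n/2<k-j\le n$. Let $Y_i$ be the sum of $\gamma^{k-j}W_i(j)$ over this whole range of $j$. The $Y_i$ are i.i.d. centered Gaussians with variance $s^2\le n\gamma^n\sigma^2$.

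Consider the window of slots $k-n,\dots,k-1$; slots before $1$ count as idle. Let $z$ be its feedback string, $S$ the set of nodes that deliver in it, and $\omega_i$ the innovations of node $i$ in it. Let $\mathcal G$ be generated by the earlier innovations, all seeds and all erasure indicators. Put $\mathcal H=\sigma(\mathcal G,z,S,\omega_S)$, which contains $\mathcal F$.

**Nodes in $S$.** A delivery is independent of later innovations, and each slot has at most one delivery. Summing over the $n$ possible delivery slots gives
$$\mathbb E\sum_{i\in S}(\psi_i^n)^2\le ns^2.\tag{6}$$

**Nodes outside $S$.** For these nodes, $\psi_i^n=Y_i$. Fix $\mathcal G$. Let $A=A(z,S,\omega_S)$ be the set of values of $\omega_{S^c}$ that produce the feedback $z$ and the delivered set $S$. Given $\mathcal H$, the vector $\omega_{S^c}$ has its prior law conditioned on $A$.

Let $m=\mathbb E[Y_{S^c}\mid A]$. Jensen's inequality gives $e^{\langle\lambda,m\rangle}\le e^{s^2\|\lambda\|^2/2}/\Pr(A)$ for every vector $\lambda$. Taking $\lambda=m/s^2$ yields the standard level-one inequality (cf. [17])
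$$\|m\|^2\le2s^2\ln\frac1{\Pr(A)}.\tag{7}$$

For a fixed $z$, call a slot *open* if it is not erased and $z$ marks no collision in it. Let $p_i$ be the probability that node $i$, when fed the string $z$, transmits in some open slot. These events are independent across nodes. On $A$, they occur exactly for $i\in S$. Since $S$ has at most $n$ elements and $\sqrt{1-p}\le1-p/2$,
$$\begin{aligned}\mathbb E\big[\Pr(A)^{-1/2}\mid\mathcal G\big]&=\sum_{z,S}\mathbb E_{\omega_S}\big[\Pr(A)^{1/2}\big]\le\sum_z\sum_{\#S\le n}\ \prod_{i\in S}p_i\prod_{i\notin S}\sqrt{1-p_i}\\&\le\sum_z2^n\prod_i\Big(\frac{p_i}2+\sqrt{1-p_i}\Big)\le4^n.\end{aligned}$$
By Jensen's inequality, $\mathbb E\ln(1/\Pr(A))\le4n\ln2$.

**Summation.** With (6) and (7), this gives
$$\mathbb E\|\mathbb E[\psi^n\mid\mathcal F]\|^2\le\mathbb E\|\mathbb E[\psi^n\mid\mathcal H]\|^2\le(1+8\ln2)ns^2\le7n^2\gamma^n\sigma^2.$$
Over dyadic $n$, we have $\sum_nn\gamma^{n/2}\le2\sum_{\ell\ge1}\gamma^{\ell/2}\le4/(1-\gamma)$. Minkowski's inequality now gives the bound $112\sigma^2/(1-\gamma)^2$. ∎

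## Appendix B: Proof of Lemma 2

Number the slots of the window $1,\dots,T$. Condition on the seeds and on everything before the window.

Call an innovation *large* if its modulus exceeds $(1-\gamma)\eta\beta$. Call a node *flagged* if it has a large innovation in the window. Each node is flagged with probability $p=M^{-\delta+o(1)}$. Put $\Lambda=M^{\delta/2}$, and note that $2^T\le M^{\delta/4}$.

**Types.** A *history* is a binary string of length less than $T$. For each history $h$, the innovations of node $i$ determine whether it would transmit after the feedback $h$. Call $h$ *heavy* if the expected number of nodes that would transmit exceeds $\Lambda$, and *light* otherwise.

The *type* $\tau_i$ of node $i$ is the set of light histories after which it would transmit. Types are independent, and
$$\sum_i\Pr(\tau_i\ne\emptyset)\le2^T\Lambda.$$

Generate the innovations of each node from three independent objects: a Bernoulli$(p)$ flag, a sample conditioned on no large innovation, and a sample conditioned on at least one. The flag selects the sample to be used. Let $\tau_i^0$ and $\tau_i^1$ be the types of the two samples.

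**Exceptional events.** We exclude five events.

1. After some heavy history, fewer than two nodes would transmit. By Chebyshev's inequality, this has probability at most $4\cdot2^T/\Lambda$.
2. Some node would transmit in a slot after a light history, and has a large innovation in a later slot of the window. By causality, this has probability at most $2^T\Lambda p$.
3. Some flagged node has $\tau_i^0\neq\emptyset$. This has probability at most $2^T\Lambda p/(1-p)$.
4. The following coupling fails. Node $i$ is flagged with $\tau_i^1\ne\emptyset$ with some probability $p_i\le p$. Replace this Bernoulli count by a Poisson$(p_i)$ number of independent types with the same conditional law. The two can be coupled to agree except with probability $p_i^2$, as in [18]. The total failure probability is at most $2^T\Lambda p$.
5. $\Psi(t)>(1+\eta)\beta$ for some $0\le t\le T$. By (2), this has unconditional probability at most $M^{-2\eta+o(1)}$.

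Their union has probability at most $M^{-\delta/4+o(1)}$.

**The strategy.** After the replacement in item 4, the counts of the nonempty types are independent Poisson variables, independent of $(\tau_i^0)_i$. Realize them as the numbers of points in disjoint intervals, one for each type. The controller uses the conditioned past and $(\tau_i^0)_i$ as its randomness, and acts as follows.

- After a light history $h$, it selects the intervals whose type contains $h$, and uses $\min(2,\#\{i:h\in\tau_i^0\})$ helpers.
- After a heavy history, it selects the empty set and uses two helpers.

If the nodes ignore the feedback, these choices depend on $h$ only through its length.

Use the same erasures in both systems. Outside the exceptional events, induction on $t$ shows that the feedback and the deliveries agree. Flagged nodes correspond to points, and unflagged nodes to helpers.

**Rewards.** Outside the exceptional events, suppose that node $i$ delivers in slot $t$. Innovations that are not large contribute at most $\eta\beta$ in total to (1). There are three cases.

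- The node is a point of age $j$, delivered for the first time. By item 2, it has no large innovation after slot $t-j$. So $|\psi_i(t)|\le\gamma^j(1+\eta)\beta+\eta\beta$.
- The node is a point that was delivered earlier. For the same reason, $|\psi_i(t)|\le\eta\beta$.
- The node is a helper. Then $|\psi_i(t)|\le\gamma^t(1+\eta)\beta+\eta\beta$.

In each case, $\min(R(t),\beta^2)\le\beta^2r_t^\eta$. Always $R(t)\le\min(R(t),\beta^2)+(\Psi(t)^2-\beta^2)^+$. So (2) gives
$$\mathbb ER(t)\le\beta^2\,\mathbb Er_t^\eta+\beta^2M^{-\delta/4+o(1)}+4v.$$
The middle term is at most $v$ for large $M$. ∎

## Appendix C: Achievability in Theorem 1

Fix $T$ and a deterministic $T$-slot strategy. For a history $h$, let $F_h$ be the part of the set chosen after $h$ that was not chosen earlier. Let $\bar G=\max_h|F_h|<\infty$.

Define $U_i(k)=M\,Q(|X_i(k)|)$, where $Q(x)=\Pr(|X|>x)$. This variable is uniform on $(0,M)$. Call node $i\ge3$ a *candidate* in slot $k$ if $U_i(k)\le\bar G$. A candidate has $|X_i(k)|\ge(1-o(1))\beta$.

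**The policy.** Run the strategy afresh in each block of $T$ slots, with nodes $1$ and $2$ as helpers. After history $h$, a node $i\geq 3$ that has not yet joined the block *joins* if $U_i(k)\le|F_h|$. It draws a uniform position in $F_h$, and acts as a point at that position until the block ends. The receiver is Kalman-like.

**The limit is the game.** By (3), a given node is a candidate twice in a block with probability $o(1/M)$. The nodes are independent. Hence the pairs $(t,U_i(t))$ of the candidates converge in total variation to a unit-rate Poisson process on $\{1,\dots,T\}\times[0,\bar G]$. In this limit, the number of nodes joining after $h$ is conditionally Poisson with mean $|F_h|$, and their positions are uniform. This is the law of the game.

**The rewards.** Let $n=\lceil\ln^2M\rceil$. By (3), with probability $1-o(1)$, no candidate of the block was also a candidate in the preceding $n+T$ slots. A node $i\ge3$ transmits only within $T$ slots of being a candidate. So a node that joins in slot $s$ had its last delivery, if any, at least $n$ slots earlier. Its estimate then satisfies
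$$|\tilde X_i(s)|\le\sum_{i'}\sum_{j\ge n}\gamma^j|X_{i'}(s-j)|,$$
and the right side has mean $O(M\gamma^n)=o(1)$.

The number of joining nodes is bounded in probability, and so are their later innovations in the block. Hence, with probability $1-o(1)$, every first delivery at age $j$ has reward at least $(\gamma^{2j}-o(1))\beta^2$.

Rewards are nonnegative, and these estimates are uniform over blocks. So $\liminf_M\bar R^\pi/\beta^2$ is at least the strategy's expected earning per slot. Take the supremum over strategies and over $T$, and apply (4) and Lemma 1. ∎

## Appendix D: Proofs of Lemmas 3 and 4

For $\alpha>0$, put $\mu(\alpha,y)=\sup_{G\ge0}e^{-G}(\alpha G+y)$. The inequalities $e^G\ge1+G$ and $e^{G-1}\ge\alpha(G-\ln\alpha)$ give
$$\mu(\alpha,y)\le\max(\alpha,y),\qquad\text{and}\qquad\mu(\alpha,y)\le1/e\quad\text{if }y\le-\alpha\ln\alpha.\tag{8}$$

We may assume that the strategy is deterministic. Let $F_t=A_t\setminus\bigcup_{s<t}A_s$, and let $N_t$ be the number of points in $F_t$. These are the transmitters of age $0$. Let $O_t$ be the number of other transmitters, and $r_t$ the earning in slot $t$.

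In each proof we define a filtration $(\mathcal H_t)$ that contains the feedback, and credits $\Phi_t\ge0$ with $\Phi_0=0$, such that
$$\mathbb E[r_{t+1}+\Phi_{t+1}\mid\mathcal H_t]\le1/e+\Phi_t.\tag{9}$$
Summing (9) over $t$ proves the lemma.

Given $\mathcal H_t$, the count $N_{t+1}$ will be Poisson with mean $G=|F_{t+1}|$, and independent of $O_{t+1}$. Write $P_j=\Pr(O_{t+1}=j\mid\mathcal H_t)$. Let $w$ be the earning when $O_{t+1}=1$ and $N_{t+1}=0$.

### Proof of Lemma 3

Let $\mathcal H_t$ reveal the points of $F_1,\dots,F_{t-1}$ and the number $N_t$. Given $\mathcal H_t$, the points of $F_t$ are independent and uniform on $F_t$. Set
$$\Phi_t=\tfrac14\,\mathbf 1\{N_t=1,\ O_t\ge1\}.$$
The left side of (9) equals $e^{-G}(\alpha G+wP_1)$, where $\alpha=(1+3P_0)/4$.

*Case 1: a helper or a point of age at least $2$ transmits in slot $t+1$.* This event belongs to $\mathcal H_t$. Here $P_0=0$ and $w=1/e$, so (8) gives the bound $1/e$.

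In the remaining cases, $O_{t+1}$ is binomial with parameters $N_t$ and $q=|A_{t+1}\cap F_t|/|F_t|$. We take $q=0$ if $|F_t|=0$.

*Case 2: $N_t\le1$.* The left side is affine in $P_1=1-P_0$. At $P_1=0$, which covers $N_t=0$, it is at most $1/e$. At $P_1=1$, it is at most $\max(1/4,w)$. If the point was delivered in slot $t$, then $w=1/e$. Otherwise $\Phi_t=1/4$ and $w=e^{-1/2}<1/e+1/4$.

*Case 3: $N_t=n\ge2$.* Write $P_0=x^2$. If $x>0$, then $P_1=nP_0(P_0^{-1/n}-1)$, which is nonincreasing in $n$ for fixed $P_0$. If $x=0$, then $P_1=0$. Hence
$$P_1\le2x(1-x).\tag{10}$$
Since $-\ln\alpha\ge2(1-\alpha)/(1+\alpha)$ on $(0,1]$,
$$-\alpha\ln\alpha\ge\frac{3(1+3x^2)(1-x^2)}{2(5+3x^2)}\ge\frac43x(1-x)\ge wP_1.$$
The middle inequality reduces to $3x^3+27x^2-31x+9\ge0$, which holds because $31^2<4\cdot27\cdot9$. The last one uses (10) and $w=e^{-1/2}<2/3$. Now (8) gives (9). ∎

### Proof of Lemma 4

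Use the same $\mathcal H_t$, with one change. If $O_t=0$ and $N_t\le1$, then $\mathcal H_t$ reveals only that $N_t\le1$. It still determines the feedback.

Put $\rho_t=\Pr(N_t=1\mid\mathcal H_t)$. It equals $|F_t|/(1+|F_t|)$ in the ambiguous case, and $0$ or $1$ otherwise. Set $\Phi_t=(9\rho_t-5)^+/20$. The left side of (9) equals
$$e^{-G}\Big[P_0G+P_0\frac{(4G-5)^+}{20}+(1-P_0)\frac G5+wP_1\Big].\tag{11}$$
If a helper or a point of age at least $2$ transmits, this is at most $\mu(1/5,1/e)\le1/e$.

Otherwise $w=9/16$. Expression (11) is nondecreasing in $P_0$, so we may replace $P_0$ by $1-P_1$. Let $g(P_1)$ be the supremum of the result over $G$. The function $g$ is convex. Treating the two branches of the positive part separately, (8) gives
$$\begin{aligned}g(0)&=\max\big\{\mu(1,0),\ \mu(\tfrac65,-\tfrac14)\big\}\le1/e,\\ g(\tfrac59)&=\max\big\{\mu(\tfrac59,\tfrac5{16}),\ \mu(\tfrac{29}{45},\tfrac{29}{144})\big\}\le1/e,\\ g(1)&=\mu(\tfrac15,\tfrac9{16})\le\tfrac9{16}<1/e+\tfrac15.\end{aligned}$$
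Here $-\alpha\ln\alpha$ exceeds $-0.22$, $0.32$ and $0.28$ at $\alpha=\frac65,\frac59,\frac{29}{45}$, respectively. By convexity,
$$g(P_1)\le1/e+(9P_1-5)^+/20.$$
If $N_t\ge2$, then $P_1\le1/2$ by (10). If $N_t\le1$, then $P_1\le\rho_t$. In both cases (9) follows. ∎

## Appendix E: Proof that $C_0(1)\le0.674$

We follow Molle [10]. In each slot, a genie scans the unexplored part of $A_t$ from the left and announces the points that it finds. It stops as soon as two transmitters are known, counting helpers and previously announced points. The announcements determine the feedback, and the unexplored region remains Poisson.

Give a credit of $0.326$ to each announced point that has not been delivered. We bound the earning of a slot plus the change in total credit.

Suppose first that a helper or an announced point transmits. Either the slot earns $1$ and consumes one credit, or it earns nothing and announces at most one point. The total is at most $0.674$.

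Otherwise, let $G$ be the measure of the unexplored part of $A_t$. The expected total is
$$Ge^{-G}+0.652\,(1-e^{-G}-Ge^{-G})\le0.652+0.348\,e^{-1/0.348}<0.674.$$
Credits start at zero and are nonnegative, so $V_T\le0.674\,T$. ∎
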